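\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Convergence Bound for\\ Library-Based Federated Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Library-based adaptation (LEAN) fine-tunes a model by shuffling rank-1 basis pairs among the sites of a federation. Its main theoretical guarantee, due to Hu, Ding, Tang and Jermaine, bounds the average squared gradient along a synchronous run. We give a short, self-contained proof of this bound, with the constants derived in the original proof and with fewer hypotheses. With two or more sites, the bound follows from one trial gradient step at the initial model and the fact that the library stays bounded. This case needs no concentration inequality, no round-by-round descent, and no averaging over shuffles. With one site, the algorithm is ordinary gradient descent on the factors, and a one-step descent inequality suffices. In both cases the bound holds for every sequence of shuffles.
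\end{abstract}

\section{Introduction}

In federated fine-tuning, several sites adapt a shared weight matrix while keeping their data local. LEAN \cite{lean} does this with a \emph{library} of rank-1 \emph{basis pairs}. In each synchronous round the pairs are dealt out to $N$ sites, trained there, and returned. The main theorem of \cite{lean}, Theorem B.6, bounds the average squared gradient of the global objective by an initial-gap term, a step-size term, and an error floor proportional to $(N-1)/N$.

The original proof first establishes a persistent isometry property, using a matrix Chernoff bound and an induction over rounds. It then splits each round's update into four parts and estimates them separately. These estimates track the drift of local models, the drift of the basis pairs, and the cancellation of heterogeneity under a random shuffle. We ask \emph{how much of this analysis does the stated bound require?}

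Little of it is needed. If $N\ge2$, the floor exceeds the entire variation of the squared gradient over the region that the model can reach, so it is enough to bound the gradient at the starting point. If $N=1$, the floor vanishes, but so do heterogeneity, shuffling, and the distinction between local and global models.

Our contributions are as follows:
\begin{itemize}
\item For $N\ge2$, which is the federated case, we prove the bound in a few lines. It holds at every round and for every realization of the initialization, with no condition on the library size.
\item For $N=1$, we prove it from a one-step descent inequality and an eigenvalue estimate at initialization. We prove that estimate as well.
\item We remove the assumption that the basis norms remain bounded during training, along with two of the three step-size conditions and the expectation over shuffles.
\end{itemize}

\section{Related Work}

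The algorithm, the theorem, and the quadratic form $Q$ used below are due to Hu, Ding, Tang and Jermaine \cite{lean}. Theirs is the only earlier proof we know of, and we use none of its lemmas.

For centralized low-rank adaptation (LoRA) \cite{lora}, Mu and Klabjan \cite{mu} prove a descent lemma for simultaneous updates of both factors without assuming bounded adapters. Their rate concerns the gradient with respect to the factors, whereas the LEAN bound concerns the gradient with respect to the weight matrix. Malinovsky et al.\ \cite{rac} analyze a different algorithm, which freezes a random factor, through the least eigenvalue of an expected projection.

Our tools are standard. The trial step is the textbook device for bounding a gradient by the optimality gap \cite{nesterov}. Preserving a least singular value by showing that the parameters barely move is the ``lazy training'' argument \cite{chizat,duhu}. Lemma~\ref{lem:init} follows the trace-exponential method of Ahlswede and Winter \cite{aw}, and takes the place of the matrix Chernoff bound \cite{tropp} cited in \cite{lean}. What we add is the observation that, after separating $N\ge2$ from $N=1$, no analysis of a federated round remains to be done.

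\section{Proof of Convergence}

We work in the setting of \cite[Appendix B]{lean}: synchronous rounds, full participation, exact local gradients, and no proximal term.

\subsection{Notation}

Norms and inner products are Euclidean for vectors and Frobenius for matrices.
\begin{itemize}
\item $N$ sites have objectives $f_n:\mathbb R^{b\times a}\to\mathbb R$. Put $f=\frac1N\sum_n f_n$ and $f^*=\inf f$. We take $f^*$ to be finite, since otherwise there is nothing to prove.
\item The library has $L=Nr$ pairs $(b_k,a_k)\in\mathbb R^b\times\mathbb R^a$. The global model is $W+\frac1L\sum_k b_ka_k^\top$, where $W$ is frozen. Its value at the start of round $t$ is $W_t$.
\item There are $T$ rounds, $t=0,\dots,T-1$, each with $E\ge1$ local steps at learning rate $\eta_t=\eta_0/\sqrt{t+1}$.
\end{itemize}
In each round the library is partitioned into sets $S_1,\dots,S_N$ of size $r$. A local step at site $n$ computes $g=\nabla f_n\big(W+\frac1r\sum_{k\in S_n}b_ka_k^\top\big)$ and replaces each pair in $S_n$ by
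\begin{equation}\label{eq:update}
b_k^+=b_k-h_t\,ga_k,\qquad a_k^+=a_k-h_t\,g^\top b_k,\qquad h_t=\eta_t/r .
\end{equation}
We abbreviate
\[
s=\frac1a+\frac1b\le2,\qquad \gamma=\frac{\C s}{4}\le\frac{\C}{2},\qquad \tau=\frac{\eta_0\sqrt T}{r},\qquad \Delta=f(W_0)-f^* .
\]
Here $\C>0$ is the initialization scale, and $\gamma$ is the constant constructed in the proof of \cite[Lemma B.5]{lean}. The step sizes satisfy
\begin{equation}\label{eq:steps}
\frac{\tau}{T}\le h_t\le\tau,\qquad \sum_{t<T}h_t\le2\tau,\qquad \sum_{t<T}h_t^2\le\frac{\tau^2(1+\ln T)}{T}.
\end{equation}

\subsection{Assumptions}

\begin{assumption}[Smoothness and bounded gradients]\label{ass:smooth}
Each $\nabla f_n$ is $L_f$-Lipschitz and has norm at most $G$ everywhere. The same then holds for $\nabla f$, and
\begin{equation}\label{eq:smooth}
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac{L_f}{2}\|Y-X\|^2 .
\end{equation}
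\end{assumption}

\begin{assumption}[Clipped Gaussian initialization]\label{ass:init}
The $2L$ initial vectors are independent. One of dimension $d\in\{a,b\}$ is drawn from $\mathcal N(0,\frac{\C}{d}I_d)$ and, if longer than $\sqrt{\C}$, rescaled to that length.
\end{assumption}

\begin{assumption}[Step size]\label{ass:step}
$0<\eta_0\le\dfrac{rs}{32EG\sqrt T}$. Equivalently, $\tau>0$ and $EG\tau\le s/32$.
\end{assumption}

These are Assumptions B.1, B.2 and B.4 of \cite{lean}, together with the third step-size condition of its Theorem B.6. We do not need the other two conditions, $\eta_0\le r/G$ and $\eta_0\le\gamma/(8\C GE^2)$. Nor do we need its Assumption B.3, that all squared basis norms stay at most $\C$ during training.

\subsection{Two Lemmas on the Library}

\begin{lemma}[Small movement]\label{lem:move}
Throughout the $T$ rounds, every basis vector stays within $\sqrt{\C}\,s/15$ of its initial value. In particular, its squared norm is at most $2\C$.
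\end{lemma}

\begin{proof}
For a given pair, let $m$ be the larger of the two distances from the initial values. Both vectors have norm at most $\sqrt{\C}+m$, so a step \eqref{eq:update} multiplies $\sqrt{\C}+m$ by at most $1+h_tG$. Hence
\[
\sqrt{\C}+m\le\sqrt{\C}\,e^{2EG\tau}\le\sqrt{\C}\,e^{s/16}\le\sqrt{\C}\,(1+s/15).
\]
The last inequality holds on $0\le s\le2$ by convexity, since $e^{1/8}<17/15$. Finally, $(17/15)^2<2$.
\end{proof}

The second lemma is used only when $N=1$. For a state of the library and $g\in\mathbb R^{b\times a}$, define
\[
Q(g)=\frac1L\sum_{k=1}^L\big(\|ga_k\|^2+\|g^\top b_k\|^2\big),
\]
and write $Q_0$ for this form at initialization.

\begin{lemma}[Initial spread]\label{lem:init}
If $L\ge\frac{16}{s}\ln\frac{ab}{\delta}$, then with probability at least $1-\delta$ we have $Q_0(g)\ge\gamma\|g\|^2$ for all $g$.
\end{lemma}

\begin{proof}
By scaling, take $\C=1$. An initial vector $x\in\mathbb R^d$ is rotation invariant, and
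$\|x\|^2=\min(1,\frac1d\sum_i z_i^2)\ge\frac1d\sum_i\min(1,z_i^2)$ with $z_i$ standard normal. Since $\mathbb E\min(1,z_i^2)=1-\sqrt{2/(\pi e)}>\frac12$, we get $\mathbb E\,xx^\top\succeq\frac1{2d}I$.

The Golden--Thompson inequality \cite{golden,thompson} states that $\Tr e^{U+V}\le\Tr(e^Ue^V)$ for real symmetric $U,V$. As $e^{-y}\le1-\frac58y$ on $[0,1]$, it gives
\begin{equation}\label{eq:trace}
\Tr e^{-S-xx^\top}\le\Tr e^{-S}-\tfrac58\,x^\top e^{-S}x
\qquad(S\text{ symmetric},\ \|x\|\le1).
\end{equation}
(Appendix~\ref{app:trace} also checks \eqref{eq:trace} directly.) So adding an independent term $xx^\top$ to $S$ multiplies $\mathbb E\Tr e^{-S}$ by at most $1-\frac5{16d}$. Starting from $S=0$, the least eigenvalue $\lambda$ of a sum of $L$ such terms therefore satisfies $\mathbb Ee^{-\lambda}\le d\,e^{-5L/(16d)}$.

The least eigenvalues $\lambda_a$ of $\sum_ka_ka_k^\top$ and $\lambda_b$ of $\sum_kb_kb_k^\top$ are independent. By Markov's inequality,
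\[
\mathbb P\big(\lambda_a+\lambda_b<Ls/4\big)\le e^{Ls/4}\cdot ab\,e^{-5Ls/16}=ab\,e^{-Ls/16}\le\delta .
\]
Since $Q_0(g)\ge\frac1L(\lambda_a+\lambda_b)\|g\|^2$, the lemma follows.
\end{proof}

\subsection{Proof of the Main Bound}

\begin{theorem}\label{thm:main}
Let $T\ge1$ and $\delta\in(0,1)$. Suppose that Assumptions \ref{ass:smooth}--\ref{ass:step} hold and $L\ge\frac{16}{s}\ln\frac{ab}{\delta}$. With probability at least $1-\delta$ over the initialization, every sequence of partitions gives
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\|\nabla f(W_t)\|^2\le
\frac{2r\,(f(W_0)-f^*)}{\gamma\eta_0\sqrt T}
+\frac{16L_fE\C^2G(N-1)}{N\gamma}
+\frac{K\eta_0(1+\ln T)}{\gamma r\sqrt T},
\end{equation}
where $K=(12\sqrt3+27)L_fE^2\C^2G^2+2E\C G^3+8E(E-1)\C G^3$.
\end{theorem}

Taking the expectation over random partitions gives Theorem B.6 of \cite{lean}, exactly as it appears at the end of its proof there. The statement preceding that proof omits the factor $r$ from the first term; see Section~\ref{sec:analysis}.

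\begin{proof}
In our notation, the first term of \eqref{eq:main} is $2\Delta/(\gamma\tau)$ and the third is $K\tau(1+\ln T)/(\gamma T)$. Assumption~\ref{ass:step} gives $G\tau\le1/16$.

\medskip\noindent\textbf{Two or more sites.}
Let $g_0=\nabla f(W_0)$ and $\rho=\gamma\tau/2$, so that $\rho G\le\C$. By \eqref{eq:smooth},
\[
f^*\le f(W_0-\rho g_0)\le f(W_0)-\rho\|g_0\|^2+\tfrac{L_f}{2}\rho^2G^2,
\qquad\text{so}\qquad
\|g_0\|^2\le\frac{2\Delta}{\gamma\tau}+L_f\C G .
\]
By Lemma~\ref{lem:move}, $\|W_t-W_0\|\le\|W_t-W\|+\|W_0-W\|\le3\C$. The function $\|\nabla f\|^2$ is $2GL_f$-Lipschitz, so for every $t\le T$,
\begin{equation}\label{eq:many}
\|\nabla f(W_t)\|^2\le\frac{2\Delta}{\gamma\tau}+7L_f\C G .
\end{equation}
Since $\frac{N-1}{N}\ge\frac12$ and $\gamma\le\frac{\C}{2}$, the middle term of \eqref{eq:main} is at least $16L_f\C G$. This proves \eqref{eq:main}.

\medskip\noindent\textbf{One site.}
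Now $r=L$, $f_1=f$, and the local model is the global model. Work on the event of Lemma~\ref{lem:init}. For fixed $g$, the quantity $\sqrt{Q(g)}$ is a seminorm in the library vectors. By the triangle inequality, Lemma~\ref{lem:move} and $s\le2$, at every step
\begin{equation}\label{eq:Q}
\sqrt{Q(g)}\ge\sqrt{Q_0(g)}-\frac{\sqrt{2\C}\,s}{15}\|g\|\ge\frac{11}{15}\sqrt\gamma\,\|g\| .
\end{equation}
Consider one local step, from the model $X$ to $X^+$. Write $h=h_t$, $g=\nabla f(X)$, $u_k=ga_k$ and $v_k=g^\top b_k$. By \eqref{eq:update},
\[
X^+-X=-\frac hL\sum_k\big(u_k(a_k^+)^\top+b_kv_k^\top\big),\qquad a_k^+=a_k-hv_k .
\]
Lemma~\ref{lem:move} gives $\|X^+-X\|\le4h\C G$. Using $u_k^\top gv_k\le\frac G2(\|u_k\|^2+\|v_k\|^2)$ and $hG\le\frac1{16}$, we also get
\[
\langle g,X^+-X\rangle=-hQ(g)+\frac{h^2}{L}\sum_ku_k^\top gv_k
\le-\frac{31}{32}\,hQ(g)\le-\frac{\gamma h}{2}\|g\|^2,
\]
where the last step uses \eqref{eq:Q} and $\frac{31}{32}\big(\frac{11}{15}\big)^2>\frac12$. By \eqref{eq:smooth},
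\[
\frac{\gamma h}{2}\|\nabla f(X)\|^2\le f(X)-f(X^+)+8L_f\C^2G^2h^2 .
\]
Sum over all $ET$ steps, keeping on the left only the first step of each round. With \eqref{eq:steps}, this yields
\[
\frac1T\sum_{t<T}\|\nabla f(W_t)\|^2\le\frac{2\Delta}{\gamma\tau}+\frac{16L_fE\C^2G^2\,\tau(1+\ln T)}{\gamma T}.
\]
Since $16L_fE\C^2G^2\le K$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Analysis and limitations}\label{sec:analysis}

\textbf{The factor $r$.}
The statement of \cite[Theorem B.6]{lean} has $2\Delta$ in its first numerator, while the proof concludes with $2r\Delta$. The statement of \cite[Lemma B.5]{lean} asserts only that some positive constant $\gamma$ exists, and any smaller one then serves too. If the constant is left unspecified in this way, \eqref{eq:main} implies the printed formula as well: take the constant to be $\gamma/r$, which matches the first terms and can only enlarge the other two.

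For the explicit value $\gamma=\C s/4$, the factor $r$ cannot be removed from \eqref{eq:main}. Fix $N$ and $\delta$, and take
\[
a=b=\C=E=G=1,\quad W=0,\quad f_n(x)=100\sin(x/100),\quad \eta_0=1/16,\quad T=r^2 .
\]
Then $L_f=1/100$, $\gamma=1/2$ and $\Delta\le200$. All three step-size conditions of \cite{lean} hold, as does the library-size condition for large $r$. Since $|W_t|\le2$, the left side of \eqref{eq:main} exceeds $0.99$. Without the factor $r$, the right side would be at most $0.32+o(1)$ as $r\to\infty$. The example works equally well if Assumption B.3 is enforced by clipping after every step.

\medskip\noindent\textbf{Clipping.}
The proof in \cite{lean} uses the covariance $\frac{\C}{d}I$ of the unclipped Gaussian, although clipping reduces it. Lemma~\ref{lem:init} allows for this reduction and keeps the same library-size threshold.

\medskip\noindent\textbf{What the bound certifies.}
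The only property of training used in \eqref{eq:many} is $\|W_t-W\|\le2\C$. For $N\ge2$, the bound therefore also holds for a library that is never shuffled, or never trained. This does not contradict the first-order cancellation of heterogeneity computed in \cite{lean}. That cancellation enters an intermediate inequality for the expected descent per round, which we neither use nor reprove. A final bound that displays a benefit of shuffling would need a smaller floor. Like the original theorem, ours concerns a fixed horizon and a learning rate that depends on it.

\section{Conclusion}

The convergence bound for LEAN can be proved without decomposing a federated round. With several sites it follows from smoothness and the boundedness of the library. With one site it is a gradient descent estimate near a well-conditioned initialization. The resulting statement holds for all shuffles and needs fewer hypotheses.

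\appendix

\section{A Direct Proof of the Trace Inequality}\label{app:trace}

The appeal to Golden--Thompson can be replaced by the following calculation. Let $H=-S-\theta xx^\top$ and $\psi(\theta)=x^\top e^{H}x=-\frac{d}{d\theta}\Tr e^{H}$. For $0<\sigma<1$, H\"older's inequality in an eigenbasis of $H$ gives $0\le x^\top e^{\sigma H}x\le\psi(\theta)^\sigma$, because $\|x\|\le1$. Differentiating the matrix exponential,
\[
\psi'(\theta)=-\int_0^1\big(x^\top e^{\sigma H}x\big)\big(x^\top e^{(1-\sigma)H}x\big)\,d\sigma\ge-\psi(\theta).
\]
Thus $\psi(\theta)\ge e^{-\theta}\psi(0)$ for $\theta\ge0$. Integrating over $0\le\theta\le1$ and using $1-1/e>5/8$ gives \eqref{eq:trace}.

\end{document}
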